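\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\xP{{\mathbb P}}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{dfntn}[thrm]{Definition}

\begin{document}

\title[A Direct Proof for the Self-Tuned Dantzig Estimator]
{A Direct Proof of the Error Bounds for the Self-Tuned Dantzig
Estimator via the Sup-norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Gautier and Tsybakov (2013) on the
estimation and prediction errors of the Self-Tuned Dantzig estimator, with the
same assumptions, constants and confidence level. The estimator is tuned by the
value of an auxiliary minimization problem. We observe that an estimation error
with too large a coordinate would, once divided by that coordinate, be a feasible
point of this problem with a value below the minimum. No cone of dominant
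coordinates and no comparison of sensitivities are needed. The argument also gives
a sup-norm bound and more than halves the constant in the prediction bound.
\end{abstract}

\maketitle

\section{Introduction}\label{s1}

Suppose that we observe independent pairs $(y_i,x_i)\in\R\times\R^p$, possibly
with different distributions, such that
\begin{equation}\label{model}
y_i=x_i^T\beta^*+u_i,\qquad i=1,\dots,n.
\end{equation}
The unknown vector $\beta^*$ has at most $s$ non-zero components, and $p$ may
exceed $n$. The errors $u_i$ have unknown scales and may depend on the
regressors~$x_i$.

The usual tuning of the Lasso and of the Dantzig selector requires the noise
level, see Cand\`es and Tao (2007) and Bickel, Ritov and Tsybakov (2009). The
Square-root Lasso of Belloni, Chernozhukov and Wang (2011) and the {\em STIV}
estimator of Gautier and Tsybakov (2011) dispense with it by means of conic
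programming. Gautier and Tsybakov (2013) do so with a linear program, the
Self-Tuned Dantzig estimator. Their Theorem~5.1 bounds its errors in terms of a
quantity $\kappa_{1,0}^{(\gamma)}(s)$ that is computable from the data. Their
proof, the only one that we know of, controls the $\ell_1$ norm of the error on
the support of $\beta^*$. For this purpose it introduces a cone and a block
sensitivity on that cone, bounds the latter from below by
$\kappa_{1,0}^{(\gamma)}(s)$ in a separate proposition, derives an error bound in
each of two cases, and balances the two bounds.

Another line of work takes the sup-norm of the error as the primary object, see
Lounici (2008), Juditsky and Nemirovski (2011) and Tang and Nehorai (2011). The
closest to our argument is Theorem~3.4 of Tang and Nehorai (2011), from which we
borrow this point of view. It treats the ordinary Dantzig selector with known
noise level, using what amounts to the same computable quantity. It rests on the
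fact that the $\ell_1$ norm of the error is at most $2s$ times its sup-norm, which
need not hold for a self-tuned method. Criteria that add an unsquared norm of the
residual to the $\ell_1$ norm, as the Self-Tuned Dantzig estimator does, are
analyzed by Juditsky and Nemirovski (2011) under a condition on a contrast matrix,
and by Petersen and Jung (2020) under a robust null space property. Their bounds
are expressed through the constants in those conditions.

In this note, we prove the theorem of Gautier and Tsybakov (2013) straight from
the definition of $\kappa_{1,0}^{(\gamma)}(s)$, by using the normalized estimation
error as a test vector in that definition. This removes the cone, the block
sensitivity and the proposition about it, and one contradiction takes the place of
the two error bounds and their balancing. The probabilistic input is the same as in
the original proof, and we include its derivation.

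\section{Notation}\label{s2}

We keep the notation of Gautier and Tsybakov (2013). In matrix form, \eqref{model}
reads $\mathbf{Y}=\mathbf{X}\beta^*+\mathbf{U}$, and $x_{ki}$ stands for the $k$th
coordinate of $x_i$. The columns of $\mathbf{X}$ are rescaled by a diagonal matrix
$\mathbf{D}$ whose entries $d_{kk}>0$ may depend on the data. For $v\in\R^p$, we
write $|v|_q$ for its $\ell_q$ norm and $J(v)$ for its support. If
$J\subseteq\{1,\dots,p\}$, then $|J|$ is its size, $J^c$ is its complement, and
$v_J$ is the vector that agrees with $v$ on $J$ and vanishes on $J^c$.

\section{The Estimator}\label{s3}

Given $r>0$, consider the set
\[
\widehat{\mathcal D}\triangleq\left\{(\beta,\sigma)\in\R^p\times(0,\infty):\
\left|\frac1n\mathbf{D}\mathbf{X}^T(\mathbf{Y}-\mathbf{X}\beta)\right|_\infty
\le\sigma r\right\}.
\]

\begin{dfntn}[Gautier and Tsybakov (2013)]
Let $c>0$. A pair $(\widehat\beta,\widehat\sigma)$ is a {\em Self-Tuned Dantzig}
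estimator if it attains
\begin{equation}\label{min}
\min_{(\beta,\sigma)\in\widehat{\mathcal D}}
\left(|\mathbf{D}^{-1}\beta|_1+c\sigma\right).
\end{equation}
\end{dfntn}

\section{The Sensitivity Characteristic}\label{s4}

The only characteristic of the design that we use is the one appearing in the
statement of the theorem. For $s\ge1$ and $\gamma>0$, it is
\begin{equation}\label{kappa}
\kappa_{1,0}^{(\gamma)}(s)\triangleq\frac1s\,\min_{k=1,\dots,p}\ \
\min_{v_k=1,\ |v|_1\le(2+\gamma)s}|\Psi_nv|_\infty,
\qquad
\Psi_n\triangleq\frac1n\mathbf{D}\mathbf{X}^T\mathbf{X}\mathbf{D}.
\end{equation}
Both the tuning constant and the bounds below have this quantity in the
denominator. They are understood for those $\gamma$ for which it is positive, since
otherwise they are infinite and there is nothing to prove.

\section{Bounds on the estimation and prediction errors}\label{s5}

Fix $\alpha\in(0,1)$, and put
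\[
r=\sqrt{\frac{2\log(4p/\alpha)}{n}},\qquad
\Delta\triangleq\mathbf{D}^{-1}(\widehat\beta-\beta^*).
\]
The following statement is Theorem~5.1 of Gautier and Tsybakov (2013), with
\eqref{sup} added.

\begin{thrm}\label{main}
Suppose that each product $x_{ki}u_i$ has a symmetric distribution, that
$|J(\beta^*)|\le s$, and that the constant $Q^*>0$ satisfies
\begin{equation}\label{Q}
\xP\left(\max_{k=1,\dots,p}\frac{d_{kk}^2}{n}\sum_{i=1}^nx_{ki}^2u_i^2>Q^*\right)
\le\frac\alpha2.
\end{equation}
Then there is an event of probability at least $1-\alpha$ on which, for all
$\gamma>0$ simultaneously, every solution $(\widehat\beta,\widehat\sigma)$ of
\eqref{min} with $c=(2\gamma+1)r/\kappa_{1,0}^{(\gamma)}(s)$ satisfies
\begin{align}
|\Delta|_\infty&\le
\frac{(2\gamma+1)\sqrt{Q^*}}{\gamma\,s\,\kappa_{1,0}^{(\gamma)}(s)}\;r,
\label{sup}\\
|\Delta|_1&\le
\frac{(\gamma+2)(2\gamma+1)\sqrt{Q^*}}{\gamma\,\kappa_{1,0}^{(\gamma)}(s)}\;r,
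\label{est}\\
\Delta^T\Psi_n\Delta&\le
\frac{(\gamma+2)(2\gamma+1)^2Q^*}{\gamma^2\,\kappa_{1,0}^{(\gamma)}(s)}\;r^2.
\label{pred}
\end{align}
\end{thrm}

\noindent{\bf Proof.}
Let $\sigma^*=\sqrt{Q^*}$. The event will be
$\mathcal G=\{(\beta^*,\sigma^*)\in\widehat{\mathcal D}\}$, which does not
involve~$\gamma$. For independent uniform signs $\varepsilon_i$, Hoeffding's (1963)
inequality states that
\[
\xP\Big(\Big|\sum_{i=1}^na_i\varepsilon_i\Big|>t|a|_2\Big)\le2e^{-t^2/2},
\qquad a\in\R^n,\ t>0.
\]
(It is trivial for $a=0$. For $|a|_2=1$, use Markov's inequality and
$\E e^{t\sum_ia_i\varepsilon_i}=\prod_i\cosh(ta_i)\le e^{t^2/2}$.) By symmetry and
independence, we may apply it for each fixed $k$ conditionally on the values
$a_i=|x_{ki}u_i|$. We take $t=r\sqrt n$, so that $2e^{-t^2/2}=\alpha/(2p)$. The
union bound and \eqref{Q} then show that, with probability at least $1-\alpha$,
\[
\frac{d_{kk}}n\Big|\sum_{i=1}^nx_{ki}u_i\Big|
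\le r\Big(\frac{d_{kk}^2}n\sum_{i=1}^nx_{ki}^2u_i^2\Big)^{1/2}\le r\sigma^*
\quad\text{for all }k.
\]
Thus $\xP(\mathcal G)\ge1-\alpha$.

We now work on $\mathcal G$. Write $J=J(\beta^*)$, $m=s|\Delta|_\infty$ and
$\delta=c\sigma^*$, and note that $|\Delta_J|_1\le m$. Both
$(\widehat\beta,\widehat\sigma)$ and $(\beta^*,\sigma^*)$ lie in
$\widehat{\mathcal D}$, so
$|\Psi_n\Delta|_\infty\le r(\widehat\sigma+\sigma^*)$. The first pair is optimal,
so
\begin{equation}\label{basic}
|\Delta_{J^c}|_1+c\widehat\sigma
\le|\mathbf{D}^{-1}\beta^*_J|_1-|\mathbf{D}^{-1}\widehat\beta_J|_1+\delta
\le m+\delta.
\end{equation}
Each of the two terms on the left is therefore at most $m+\delta$, whence
\begin{equation}\label{pair}
|\Delta|_1\le2m+\delta,\qquad
|\Psi_n\Delta|_\infty\le\frac rc\,(m+2\delta).
\end{equation}

Suppose that $\delta<\gamma m$. Choose $k$ with
$|\Delta_k|=|\Delta|_\infty=m/s>0$. By \eqref{pair}, the vector $v=\Delta/\Delta_k$
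satisfies
\[
v_k=1,\qquad|v|_1<(2+\gamma)s,\qquad
|\Psi_nv|_\infty<\frac rc\,(1+2\gamma)s=s\,\kappa_{1,0}^{(\gamma)}(s),
\]
which contradicts \eqref{kappa}. Hence $m\le\delta/\gamma$, and this is
\eqref{sup}. Substituting it in \eqref{pair} gives \eqref{est} and
$|\Psi_n\Delta|_\infty\le(2\gamma+1)r\sigma^*/\gamma$. Since
$\Delta^T\Psi_n\Delta\le|\Delta|_1|\Psi_n\Delta|_\infty$, the product of these two
bounds gives \eqref{pred}.
\hfill$\square$\vspace{0.3cm}

{\it Discussion of Theorem~\ref{main}.}
\begin{enumerate}
\item The self-normalized inequality at the start of the proof goes back to Efron
(1969). Its use here and the comparison \eqref{basic} follow Gautier and Tsybakov
(2013). The supposition $\delta<\gamma m$ is the counterpart of their first case,
and rescaling by the largest coordinate also underlies their Proposition~4.2. What
changes is that we aim at $s|\Delta|_\infty\le\delta/\gamma$ rather than at
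$|\Delta_J|_1\le\delta/\gamma$. The stronger claim is the easier one, because
\eqref{kappa} fixes one coordinate and makes no reference to a support. The factor
$2+\gamma$ in \eqref{kappa} and the factor $2\gamma+1$ in $c$ are just $2m+\delta$
and $m+2\delta$ at $(m,\delta)=(1,\gamma)$.

\item The right-hand side of \eqref{sup} is $(\gamma+2)s$ times smaller than that
of \eqref{est}. From $|\Delta|_q^q\le|\Delta|_1|\Delta|_\infty^{q-1}$ we get, on
$\mathcal G$,
\[
|\Delta|_q\le\big((\gamma+2)s\big)^{1/q}\,
\frac{(2\gamma+1)\sqrt{Q^*}}{\gamma\,s\,\kappa_{1,0}^{(\gamma)}(s)}\;r,
\qquad1\le q<\infty.
\]
For example, $s\,\kappa_{1,0}^{(\gamma)}(s)=1$ if $\Psi_n$ is the identity, and the
bound is then of order $s^{1/q}\sqrt{\log(p)/n}$ for fixed $\alpha$, $\gamma$
and $Q^*$.

\item Keeping both terms on the left of \eqref{basic} gives
$|\Delta|_1+(c/r)|\Psi_n\Delta|_\infty\le2(m+\delta)$. By the inequality of
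arithmetic and geometric means, on $\mathcal G$,
\[
\Delta^T\Psi_n\Delta\le\frac rc\,(m+\delta)^2\le
\frac{(\gamma+1)^2(2\gamma+1)Q^*}{\gamma^2\,\kappa_{1,0}^{(\gamma)}(s)}\;r^2.
\]
This is less than half of the bound \eqref{pred}, because
$2(\gamma+1)^2<(\gamma+2)(2\gamma+1)$.

\item The proof needs $\widehat\sigma$ only to be non-negative. It therefore also
covers the version of \eqref{min} that allows $\sigma=0$, in which the minimum is
always attained. As $\mathcal G$ is the same for all $\gamma$, the bounds also hold
when $\gamma$ is selected from the data.
\end{enumerate}

\end{document}
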